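# Attaining and Improving on the Optimal Bandwidth for Density-Weighted Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell and Stoker derived the nonrandom bandwidth that minimizes the mean squared error of a density-weighted average, and left open whether an estimated bandwidth can do as well. Under a power-law bias and fifth-moment conditions, we show that a randomized plug-in rule attains their optimal risk, including the constant of its bandwidth-dependent term. The rule uses the full sample in both steps and needs only the variance exponent and an upper bound on the bias exponent. For estimators built from a regular smoothing kernel, a second rule comes arbitrarily close to a strictly smaller constant, the expected minimum of the squared norm of a Gaussian process with drift. For a scalar parameter this constant is zero. Under a logarithmic rate condition on the bias expansion, the excess risk is then of smaller order than at the optimal nonrandom bandwidth. The new constant is also a lower bound for small data-dependent bandwidths that do not undersmooth by an unbounded factor; in the root-N case, this bound applies to the error left after removing the linear term. All results hold at a fixed distribution.

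*Keywords:* bandwidth selection; U-statistic; second-order risk; average derivative; plug-in estimator.

*JEL classification codes:* C13; C14.

## 1. Introduction

Many semiparametric estimators are built in two steps. An unknown function is estimated by local smoothing, and the result is averaged over the sample to estimate a parameter. Averaging removes much of the noise of the first step, but not its systematic bias, so the parameter calls for less smoothing than the function does. First-order theory often allows a whole range of bandwidths. A choice among them must then rest on the next term of the risk.

For density-weighted averages, that term was found by Powell and Stoker (1996). Suppose that the bias at bandwidth $h$ is of order $h^\alpha$, and that the kernel of the underlying U-statistic has second moment of order $h^{-\gamma}$. Their main result (Proposition 4.1 of the 1994 working paper, whose numbering we use) identifies the best nonrandom bandwidth. At that bandwidth, the mean squared error exceeds the variance of the linear approximation by

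$$(c^++o(1))\rho^2,\qquad \rho=N^{-2\alpha/(2\alpha+\gamma)},$$

where $N$ is the sample size and $c^+>0$ is explicit.

Two questions remain. The first is whether this risk can be attained. Powell and Stoker estimate their bandwidth consistently, but point out that their risk calculation does not apply to the estimate. When $2\alpha>\gamma$, the linear term is much larger than $\rho$, so even a weak correlation between it and the chosen bandwidth could outweigh $\rho^2$. The second question is whether $c^+$ is the best constant. A bandwidth that is best on average need not be best for the sample at hand.

We answer both questions, assuming a power-law bias, fifth-moment bounds, a known $\gamma$ and a known upper bound on $\alpha$.

1. A randomized full-sample plug-in rule has excess risk $(c^++o(1))\rho^2$ (Proposition 4.2). No smoothness in $h$ is needed, and the bias condition admits some discontinuous densities.
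2. Under regularity conditions on the smoothing kernel (Assumption 4), $c^+=\inf_\lambda E|X(\lambda)|^2$ for a Gaussian process $X$ with drift. A second rule comes arbitrarily close to $c^*=E\inf_\lambda|X(\lambda)|^2$, which is strictly smaller (Proposition 6.2). For a scalar parameter $c^*=0$, and a logarithmic rate in the bias expansion gives excess risk $o(\rho^2)$.
3. Under the same conditions, $c^*$ is a lower bound for small data-dependent bandwidths that do not undersmooth by an unbounded factor. When $2\alpha<\gamma$, the bound applies to the mean squared error of every such rule. Otherwise it applies to the error net of the linear term, and to the excess risk within the class of rules defined in Section 5.

Related formulas for nonrandom bandwidths appear in Hall and Marron (1987), Härdle and Tsybakov (1993) and Chacón and Tenreiro (2012). Cattaneo, Crump and Jansson (2010) develop plug-in selectors for average derivatives, and Cattaneo, Farrell, Jansson and Masini (2024) give Edgeworth expansions at nonrandom bandwidths. Giné and Nickl (2008) select a bandwidth for the average density that is first-order efficient or rate-adaptive, depending on smoothness. Closest to our work are Schafgans and Zinde-Walsh (2010) and Kotlyarova, Schafgans and Zinde-Walsh (2011). They estimate the optimal bandwidth rate, and show that linear combinations of estimators can beat the best single one. Our first stage extrapolates the bias from pilot bandwidths, as they and Bibaut and van der Laan (2017) do. Using a bandwidth to cancel one error against another goes back at least to Jones and Sheather (1991), and Hall and Johnstone (1992) study sample-specific optimal bandwidths for curves. To our knowledge, none of this work gives the second-order risk of a density-weighted average at a bandwidth estimated from the same data.

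Section 2 describes the estimator, and Section 3 treats nonrandom bandwidths. Section 4 analyzes the plug-in rule. Section 5 introduces the second rule and controls its correlation with the linear term. Section 6 derives the constant $c^*$ and gives examples. Section 7 concludes.

## 2. The Estimator and Examples

Let $z_1,\dots,z_N$ be i.i.d., and let $p(z_1,z_2,h)\in\mathbf R^d$ be measurable and symmetric in $(z_1,z_2)$ for each $h\in(0,1]$. The estimator and its target are

$$\hat\delta(h)=\binom N2^{-1}\sum_{i<j}p(z_i,z_j,h),\qquad \delta_0=\lim_{h\to0}E\hat\delta(h).\tag{2.1}$$

In the three examples of Powell and Stoker, $x\in\mathbf R^k$ has density $f$, and $K$ is an even function integrating to one.

**Example 2.1** (Average Density). Here $p=h^{-k}K((x_1-x_2)/h)$, the target is $Ef(x)$, and $\gamma=k$.

**Example 2.2** (Density-Weighted Average Derivative). Here $p=-h^{-k-1}\nabla K((x_1-x_2)/h)(y_1-y_2)$, the target is $E[f(x)\nabla E(y|x)]$, and $\gamma=k+2$.

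**Example 2.3** (Density-Weighted Conditional Covariance). Here $p=\frac12h^{-k}K((x_1-x_2)/h)(y_1^*-y_2^*)(y_1-y_2)$, the target is $E[f(x)\,\mathrm{Cov}(y^*,y|x)]$, and $\gamma=k$.

We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_s=(E|\xi|^s)^{1/s}$. Constants $C$ may depend on the distribution and on $p$, but not on $N$ or on the window width $M$ used below. The notation $a_N\lesssim b_N$ means $a_N\le C(\log N)^Cb_N$. All statements concern large $N$.

## 3. The Risk of a Nonrandom Bandwidth

Put $r_h(z)=Ep(z,z_2,h)$, $q_h(z)=E|p(z,z_2,h)|^2$, $\delta(h)=Er_h$ and $b(h)=\delta(h)-\delta_0$.

**Assumption 1** (Second Moment). For some $\gamma>0$ and $0<Q<\infty$, $h^\gamma Eq_h\to Q$ as $h\to0$.

**Assumption 2** (Bias). For some $\alpha>0$ and $S\ne0$, $b(h)=h^\alpha(S+o(1))$. For some square integrable $r_0$ and some $\beta>\max(0,\alpha-\gamma/2)$, $\|r_h-r_0\|_2=O(h^\beta)$.

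The conditions of Powell and Stoker imply these with $\beta=\alpha$. For random bandwidths we also need higher moments.

**Assumption 3** (Fifth Moments). $E|r_0|^5<\infty$, and for $0<h\le1$,
$$Eq_h^{5/2}\le Ch^{-5\gamma/2},\qquad E|p(z_1,z_2,h)|^5\le Ch^{-4\gamma}.$$

By Hölder's inequality, Assumption 3 gives $Eq_h^2\le Ch^{-2\gamma}$ and $E|p|^4\le Ch^{-3\gamma}$.

Let $w_h(z_1,z_2)=p(z_1,z_2,h)-r_h(z_1)-r_h(z_2)+\delta(h)$. This kernel is degenerate, meaning that its mean given either argument is zero. Hoeffding's decomposition reads

$$\hat\delta(h)-\delta_0=L+R(h),\qquad R(h)=b(h)+\ell(h)+W(h),$$

where

$$L=\frac2N\sum_i[r_0(z_i)-\delta_0],\quad \ell(h)=\frac2N\sum_i[r_h(z_i)-r_0(z_i)-b(h)],\quad W(h)=\binom N2^{-1}\sum_{i<j}w_h(z_i,z_j).$$

The *excess risk* of a possibly random bandwidth $\check h$ is

$$\mathcal E(\check h)=E|\hat\delta(\check h)-\delta_0|^2-E|L|^2=E|R(\check h)|^2+2E[L'R(\check h)].\tag{3.1}$$

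For nonrandom $h$, the terms $b$, $\ell$ and $W$ are orthogonal, and $W$ is orthogonal to $L$. Also $E|w_h|^2=Eq_h+O(1)$ and $\|\ell(h)\|_2\le Ch^\beta N^{-1/2}$. So as $h\to0$ and $N\to\infty$, both $\mathcal E(h)$ and $E|R(h)|^2$ equal

$$(1+o(1))\left(|S|^2h^{2\alpha}+2QN^{-2}h^{-\gamma}\right)+O(h^\beta/N).\tag{3.2}$$

The last term can be dropped, because $h^{2\alpha}+N^{-2}h^{-\gamma}\ge2h^{\alpha-\gamma/2}/N$ and $\beta>\alpha-\gamma/2$.

Fix $h_0\le1/2$ so small that, on $(0,2h_0]$, we have $|b(h)|\ge|S|h^\alpha/2$ and $\|r_h-r_0\|_2\le Ch^\beta$, and the relative error in (3.2) is at most one half for large $N$. Define

$$h_N=N^{-2/(2\alpha+\gamma)},\qquad \rho=h_N^\alpha=N^{-1}h_N^{-\gamma/2}.$$

At $h=\lambda h_N$, the leading term of (3.2) is $\rho^2(|S|^2\lambda^{2\alpha}+2Q\lambda^{-\gamma})$. The factor in parentheses diverges at $0$ and $\infty$. Its unique minimizer and its minimum are

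$$\lambda_+=\left[\frac{\gamma Q}{\alpha|S|^2}\right]^{1/(2\alpha+\gamma)},\qquad c^+=\left(1+\frac{2\alpha}\gamma\right)|S|^2\lambda_+^{2\alpha}.$$

This recovers the theorem of Powell and Stoker under the weaker bias condition.

**Proposition 3.1.** *Under Assumptions 1 and 2, $\inf_{0<h\le h_0}\mathcal E(h)=(c^++o(1))\rho^2$. A nonrandom sequence in $(0,h_0]$ has this excess risk if and only if it is asymptotic to $h^{++}=\lambda_+h_N$.*

We will repeatedly use the fact that the three quantities

$$\rho,\qquad \frac1{N\rho}=h_N^{\gamma/2},\qquad \frac{h_N^\beta}{N\rho^2}=h_N^{\beta-\alpha+\gamma/2}\tag{3.3}$$

are negative powers of $N$. They therefore absorb logarithmic factors.

## 4. A Plug-In Bandwidth with the Optimal Risk

From now on Assumptions 1–3 hold, $\gamma$ is known, and $\alpha\le\bar\alpha$ for a known $\bar\alpha$.

### 4.1. The Rule

Take pilot bandwidths $g_1=N^{-1/(2\bar\alpha+\gamma)}$ and $g_2=g_1^{1/2}$. Form $B=\lceil(\log N)^2\rceil$ disjoint blocks of $n=\lfloor N/B\rfloor$ observations. In each block compute $|\hat\delta(2g_l)-\hat\delta(g_l)|$ for $l=1,2$, and the average of $g_1^\gamma|p(z_i,z_j,g_1)|^2$ over pairs. Let $\hat D_1,\hat D_2,\hat Q$ be the medians of these three statistics across blocks. (This is the median-of-means device; see Joly and Lugosi, 2016.) Set

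$$\tilde a=\frac{\log(\hat D_2/\hat D_1)}{\log(g_2/g_1)},\qquad \tilde s=\frac{\hat D_1}{(2^{\tilde a}-1)g_1^{\tilde a}},\qquad \tilde t=\frac1{2\tilde a+\gamma}\log\frac{\gamma\hat Q}{\tilde a\,\tilde s^2N^2}.\tag{4.1}$$

Let $\eta=1/\log N$. If (4.1) is undefined, or $\tilde a\notin[2\eta,2\bar\alpha]$, or $e^{\tilde t}\notin[N^{-2/\gamma},\eta]$, reset $(\tilde a,\tilde t)$ to $(\bar\alpha,\log\eta)$.

Powell and Stoker suggest rounding the estimated bandwidth. We round at random, so that the target rarely lies near a rounding boundary. Draw $U$ uniformly on $[0,1]$, independently of the data. Write $[x]=\eta\lfloor x/\eta+U\rfloor$, and put

$$\hat a=[\tilde a],\qquad \hat h=\exp[\tilde t].\tag{4.2}$$

The estimator $\hat\delta(\hat h)$ is computed from all $N$ observations.

### 4.2. Accuracy of the Pilot Estimates

The population counterparts of the three medians are $D_l=|\delta(2g_l)-\delta(g_l)|$ and $g_1^\gamma Eq_{g_1}$. They satisfy

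$$D_l=|S|(2^\alpha-1)g_l^\alpha(1+o(1)),\qquad g_1^\gamma Eq_{g_1}\to Q.$$

Let $(a_*,s_*,t_*)$ be (4.1) evaluated at these values. Since $\log(g_2/g_1)$ is proportional to $\log N$, we have $a_*=\alpha+o(1/\log N)$. Hence $s_*\to|S|$ and $t_*=\log h^{++}+o(1)$.

Both pilot bandwidths satisfy $g^{-(2\alpha+\gamma)}\le N$, and so $g^{-\gamma}\le N\rho$. Within a block, the mean squared error of $|\hat\delta(2g_l)-\hat\delta(g_l)|$ as an estimate of $D_l$, divided by $D_l^2$, is at most

$$C\left(g_l^{2\beta-2\alpha}/n+g_l^{-2\alpha-\gamma}/n^2\right)\le CB^2\rho.$$

Here we used $2\beta-2\alpha>-\gamma$ and $N\rho\ge1$. The variance of the third block statistic is at most $C(1/n+g_1^{-\gamma}/n^2)\le CB^2\rho$.

By Chebyshev's inequality, each block statistic has relative error at most $CB\sqrt\rho$ with probability at least $3/4$. By Hoeffding's inequality, all three medians have this accuracy on an event $\mathcal A$ with $P(\mathcal A^c)\le3e^{-B/8}$. This probability is smaller than every power of $1/N$.

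As functions of the logarithms of the medians, $\tilde a$ and $\tilde t$ have derivatives $O(\log N)$ near the population values. Thus on $\mathcal A$ there is no reset, and

$$|\tilde a-a_*|+|\tilde t-t_*|\le\xi_N\tag{4.3}$$

for a nonrandom $\xi_N\lesssim\sqrt\rho$.

### 4.3. Freezing the First Stage

We next show that $(\hat a,\hat h)$ can be replaced by a pair that does not depend on the data,

$$a^\circ=[a_*],\qquad h^\circ=\exp[t_*].$$

Each of these takes at most two values. Uniformly in $U$, $a^\circ=\alpha+O(\eta)$ and $h^\circ/h^{++}\to1$.

For use in Section 5 we allow a further choice near $\hat h$. Let $M=M_N\in[1,\log\log N]$ be nonrandom, and define

$$\mathcal H=\{h:\ \log h\in\eta\mathbf Z,\ \ \hat h/M\le h\le M\hat h\}.$$

A *procedure* is any measurable choice $\check h\in\mathcal H$ that depends on $U$ only through $(\hat a,\hat h)$. It may also use the data, the true distribution and independent auxiliary variables. Its *frozen version* uses $(a^\circ,h^\circ)$ in place of $(\hat a,\hat h)$ everywhere, including in $\mathcal H$.

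Let $\mathcal U$ be the set of values of $U$ for which $[\cdot]$ is not constant within distance $\xi_N$ of $a_*$ or of $t_*$. Then $P(U\in\mathcal U)\le4\xi_N/\eta\lesssim\sqrt\rho$. We compare the contributions of the two versions to $E|R(\check h)|^2$ and $E[L'R(\check h)]$ on three events.

On $\mathcal A\cap\{U\notin\mathcal U\}$, the versions coincide by (4.3).

On $\mathcal A\cap\{U\in\mathcal U\}$, both bandwidths are grid points within a factor $2M$ of $h^{++}$. Let $R^*$ be the maximum of $|R(h)|$ over this nonrandom set. The set has $\lesssim1$ elements, so (3.2) gives $\|R^*\|_2\lesssim\rho$. Since $U$ is independent of $(L,R^*)$, the contributions are

$$\lesssim\sqrt\rho\,(\rho^2+\rho N^{-1/2})=\rho^2\left(\rho^{1/2}+(N\rho)^{-1/2}\right),$$

which is $o(\rho^2)$ by (3.3).

On $\mathcal A^c$, both bandwidths lie among the $\lesssim1$ grid points in $[N^{-3/\gamma},1]$. At each of these points $\|R(h)\|_4\le N^C$. By Hölder's inequality, the contributions are at most $N^CP(\mathcal A^c)^{1/2}=o(\rho^2)$. This proves the following.

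**Lemma 4.1.** *Freezing a procedure changes $E|R(\check h)|^2$ and $E[L'R(\check h)]$ by $o(\rho^2)$.*

For $M=1$ the only procedure is $\check h=\hat h$. Given $U$, its frozen version $h^\circ$ is nonrandom, so (3.2) applies to it. We obtain our first result.

**Proposition 4.2.** *Let Assumptions 1–3 hold with $\alpha\le\bar\alpha$. Then the bandwidth (4.2) satisfies $\hat h/h^{++}\to1$ in probability, and*

$$\mathcal E(\hat h)=(c^++o(1))\rho^2=(1+o(1))\inf_{0<h\le h_0}\mathcal E(h).$$

## 5. Choosing the Bandwidth for the Sample at Hand

### 5.1. Contrast Rules

The best element of $\mathcal H$ for a given sample is the one that minimizes $|R(h)|$. To locate it, we compare $\hat\delta(h)$ with the generalized jackknife estimator

$$\tilde\delta=\hat\delta(M\hat h)-\frac{\hat\delta(2M\hat h)-\hat\delta(M\hat h)}{2^{\hat a}-1}.$$

Write $\tilde\delta=\delta_0+L+\tilde R$. The weights in $\tilde\delta$ sum to one, so $\tilde R$ is the same combination of $R(M\hat h)$ and $R(2M\hat h)$.

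Let the $\zeta_h$ be independent $\mathcal N(0,I_d)$ vectors, independent of the data and $U$. Put $\tau=\eta N^{-1}\hat h^{-\gamma/2}$, and define the perturbed contrasts

$$Y_h=\hat\delta(h)-\tilde\delta+\tau\zeta_h=R(h)-\tilde R+\tau\zeta_h,\qquad h\in\mathcal H.\tag{5.1}$$

The perturbation makes selection probabilities smooth, as in Tian and Taylor (2018). A *contrast rule* is any choice from $\mathcal H$ that is a measurable function of $\hat a$, $\hat h$ and the $Y_h$. Our second rule is the *matching bandwidth*

$$\hat h_M=\arg\min_{h\in\mathcal H}|Y_h|.\tag{5.2}$$

Contrast rules respond to the noise $W$ at its own scale, so they cannot be frozen at a single bandwidth. The cross term in (3.1) needs a separate argument.

### 5.2. A Sign-Reversal Inequality

Attach a sign to each observation. Reversing all the signs changes the sign of a linear statistic and leaves a quadratic one unchanged. We reverse them one at a time, adapting the Lindeberg method for multilinear forms (see Mossel, O'Donnell and Oleszkiewicz, 2010).

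Let $\psi(z)$ be scalar with mean zero, and let $w(z_1,z_2)\in\mathbf R^J$ be symmetric and degenerate. Suppose that for some $\kappa\ge1$ and all $c_j\in\{-1,0,1\}$,

$$\|\psi\|_5\le N^{-1/2},\qquad\Big\|\sum_{j=2}^Nc_jw(z_1,z_j)\Big\|_5\le\kappa N^{-1/2}.\tag{5.3}$$

Let $\Phi:\mathbf R^J\to\mathbf R$ be $C^3$, with $\Phi$ and its first three derivatives bounded in norm by $A(1+|y|)$. For $\epsilon\in\{-1,1\}^N$, put

$$F(\epsilon)=E\Big[\sum_i\epsilon_i\psi(z_i)\cdot\Phi\Big(\sum_{i<j}\epsilon_i\epsilon_jw(z_i,z_j)\Big)\Big].$$

Then $F(-\mathbf 1)=-F(\mathbf 1)$.

Fix $i$ and all signs other than $\epsilon_i$. The two sums in $F$ can be written as $L_0+\epsilon_i\psi(z_i)$ and $W_0+\epsilon_i\Delta$. Here $(L_0,W_0)$ does not involve $z_i$, and $\Delta=\sum_{j\ne i}\epsilon_jw(z_i,z_j)$. Define

$$\varphi(t)=(L_0+t\psi(z_i))\,\Phi(W_0+t\Delta).$$

Both $\psi(z_i)$ and $\Delta$ have mean zero given the other observations, so $E\varphi'(0)=0$. The second-order terms cancel in $\varphi(1)-\varphi(-1)$. By Taylor's theorem, reversing $\epsilon_i$ changes $F$ by at most $\frac13E\sup_{|t|\le1}|\varphi'''(t)|$. For $|t|\le1$,

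$$|\varphi'''(t)|\le A(1+|W_0|+|\Delta|)\left\{3|\psi(z_i)||\Delta|^2+(|L_0|+|\psi(z_i)|)|\Delta|^3\right\}.$$

For martingale differences $\xi_j$ in a Hilbert space, $\|\sum\xi_j\|_5^2\le C\sum\|\xi_j\|_5^2$ with an absolute constant (Burkholder, 1988). Order the terms of $W_0$ by their larger index. Then (5.3) gives $\|L_0\|_5\le C$ and $\|W_0\|_5\le C\kappa$. By Hölder's inequality, each reversal changes $F$ by at most $CA\kappa^4N^{-3/2}$. Summing over the $N$ reversals from $\mathbf 1$ to $-\mathbf 1$ gives the inequality we need.

**Lemma 5.1.** *Under (5.3) and the stated bounds on $\Phi$, there is an absolute constant $C$ such that*

$$\Big|E\Big[\sum_i\psi(z_i)\cdot\Phi\Big(\sum_{i<j}w(z_i,z_j)\Big)\Big]\Big|\le CA\kappa^4N^{-1/2}.$$

### 5.3. The Risk of a Contrast Rule

We first show that every contrast rule satisfies

$$E[L'R(\check h)]=o(\rho^2).\tag{5.4}$$

By Lemma 4.1 we may freeze the rule and condition on $U$. Then $\mathcal H$, $\tau$ and the weights in $\tilde\delta$ are nonrandom. The bounds below are uniform in $U$.

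If $2\alpha<\gamma$, the Cauchy–Schwarz inequality gives $|E[L'R(\check h)]|\le\|L\|_2\|R^*\|_2\lesssim\rho N^{-1/2}$. This is $o(\rho^2)$, because $\rho\sqrt N$ is then a positive power of $N$.

Now let $2\alpha\ge\gamma$, so that $Nh_N^\gamma\ge1$. Stack the vectors $R(h)/\rho$, for $h\in\mathcal H\cup\{Mh^\circ,2Mh^\circ\}$, into

$$\mathbf R=\mathbf b+\boldsymbol\ell+\mathbf W.$$

The dimension of $\mathbf R$ is $\lesssim1$. Also $|\mathbf b|\lesssim1$ and $\|\boldsymbol\ell\|_2\lesssim h_N^\beta N^{-1/2}/\rho$.

Rosenthal's (1970) inequality bounds $E|\sum\xi_j|^5$ by $C[(\sum E|\xi_j|^2)^{5/2}+\sum E|\xi_j|^5]$ for independent centered $\xi_j\in\mathbf R^d$. We apply it given $z_1$. Since $E[|w_h|^2|z_1]\le C(q_h(z_1)+Eq_h)$ and $E|w_h|^5\le CE|p|^5$, Assumption 3 yields

$$E\Big|\sum_{j\ge2}c_jw_h(z_1,z_j)\Big|^5\le CN^{5/2}h^{-5\gamma/2}\left[1+(Nh^\gamma)^{-3/2}\right].$$

The quantity $\binom N2\rho$ is of exact order $Nh_N^{-\gamma/2}$. So the kernel of $\mathbf W$, written as a sum over pairs, satisfies (5.3) with $\kappa\lesssim1$. Burkholder's inequality then also gives $\|\mathbf W\|_5\lesssim1$.

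Let $\pi_h(y)$ be the probability that the rule selects $h$ when $\mathbf R=y$. By (5.1), $\pi_h$ is an indicator function smoothed by a Gaussian density of scale $\tau/\rho$, composed with a linear map of norm $\lesssim1$. The $j$th derivative of such a Gaussian smoothing has norm at most $C_j(\rho/\tau)^j$, and $\rho/\tau\le C\log N$. So the first three derivatives of $\pi_h$ are $\lesssim1$. Put $\Psi(y)=\sum_{h\in\mathcal H}\pi_h(y)y_h$. Then

$$E[L'R(\check h)]=\rho E[L'\Psi(\mathbf R)].$$

Since each $\pi_h$ is bounded and Lipschitz,

$$|\Psi(\mathbf R)-\Psi(\mathbf b+\mathbf W)|\lesssim|\boldsymbol\ell|\,(1+|\mathbf b+\mathbf W|).$$

Hölder's inequality with exponents $(4,2,4)$, together with $\|L\|_4\le CN^{-1/2}$, shows that deleting $\boldsymbol\ell$ changes $\rho E[L'\Psi(\mathbf R)]$ by $\lesssim h_N^\beta/N$.

Now apply Lemma 5.1 to each of the $d$ coordinates. Take $\Phi$ to be a coordinate of $\Psi(\mathbf b+\cdot)$, so that $A\lesssim1$. The corresponding coordinate of $L$ is $CN^{-1/2}\sum\psi(z_i)$, with $\psi$ as in (5.3). We obtain $|E[L'\Psi(\mathbf b+\mathbf W)]|\lesssim1/N$. Altogether,

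$$|E[L'R(\check h)]|\lesssim(\rho+h_N^\beta)/N,$$

and (5.4) follows from (3.3).

We turn to the matching bandwidth, still frozen. By (5.1), (5.2) and the triangle inequality,

$$|R(\hat h_M)|\le\min_{\mathcal H}|R(h)|+2|\tilde R|+2\tau\max_{\mathcal H}|\zeta_h|.\tag{5.5}$$

The first term on the right is at most $|R(h^\circ)|$, whose $L^2$ norm is $O(\rho)$. The last term has second moment $O(\eta^2\rho^2\,\#\mathcal H)=o(\rho^2)$, since $\#\mathcal H\le1+2\eta^{-1}\log M$.

For the middle term, define

$$\omega_N=\eta+\sup_{h\le\sqrt{h_N}}|h^{-\alpha}b(h)-S|,\qquad \varepsilon_N=M^{-\gamma/2}+M^\alpha\omega_N.$$

Because $(2^\alpha-1)/(2^{a^\circ}-1)=1+O(\eta)$, the mean of $\tilde R$ is $O(\rho M^\alpha\omega_N)$. Its degenerate part has $L^2$ norm $O(\rho M^{-\gamma/2})$, and its linear part has $L^2$ norm $o(\rho)$ by (3.3). Hence $\|\tilde R\|_2\le C\rho\varepsilon_N+o(\rho)$.

Square (5.5) and take expectations. To undo the freezing, apply Lemma 4.1 to $\hat h_M$ and to the infeasible procedure $\arg\min_{\mathcal H}|R(h)|$. With (3.1) and (5.4), this gives the following.

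**Proposition 5.2.** *Let Assumptions 1–3 hold with $\alpha\le\bar\alpha$, and let $1\le M\le\log\log N$. Every contrast rule satisfies $\mathcal E(\check h)=E|R(\check h)|^2+o(\rho^2)$. The matching bandwidth satisfies*

$$\Big|\mathcal E(\hat h_M)-E\min_{h\in\mathcal H}|R(h)|^2\Big|\le C\rho^2(\varepsilon_N+\varepsilon_N^2)+o(\rho^2).$$

In Proposition 3.1 the minimum over bandwidths stands outside the expectation. Here it stands inside.

## 6. The Best Constant for Kernel Estimators

### 6.1. The Limit Process

To evaluate the benchmark in Proposition 5.2, we use the structure shared by the three examples.

**Assumption 4** (Kernel Form). A subvector $x\in\mathbf R^k$ of $z$ has density $f$. We have $\gamma\ge k$ and $\beta>\alpha-k/2$, and

$$p(z_1,z_2,h)=h^{-(k+\gamma)/2}H\left(\frac{x_1-x_2}h\right)m(z_1,z_2).$$

The matrix function $H$ is $C^1$, with $|H(u)|+|u||\nabla H(u)|\le C(1+|u|)^{-k-1}$. The vector $m$ is a finite sum of products of a function of $z_1$ and a function of $z_2$. All these factors are bounded in norm by a function $\chi(z)\ge1$ for which $E\chi^5<\infty$ and $f(x)E[\chi^5|x]$ is bounded.

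In Example 2.2, for instance, $H=-\nabla K$, $m=y_1-y_2$ and $\chi=1+|y|$.

A change of variables gives, for $1\le s\le5$,

$$E|p(z,z_2,h)|^s\le Ch^{k-s(k+\gamma)/2}\chi(z)^s,\qquad E[|p(z,z_2,h)|\chi(z_2)]\le Ch^{(k-\gamma)/2}\chi(z).\tag{6.1}$$

In particular, the bounds on $q_h$ and $p$ in Assumption 3 follow from Assumption 4. The function $h\,\partial p/\partial h$ has the same form as $p$, with $H$ replaced by a function under the same envelope. So (6.1) holds for it too.

Let

$$\Omega(t)=\int E[mm'|x_1=x+t,\,x_2=x]\,f(x+t)f(x)\,dx.$$

This is a finite sum of convolutions of bounded integrable functions, so it is bounded and continuous. Write $\Omega=\Omega(0)$ and $\Sigma=\int H\Omega H'du$. By dominated convergence, the covariance function of $W(\lambda h_N)/\rho$ converges to

$$\Gamma(\lambda,\mu)=2(\lambda\mu)^{-(k+\gamma)/2}\int H(u/\lambda)\,\Omega\,H(u/\mu)'\,du.\tag{6.2}$$

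In particular $\Gamma(\lambda,\lambda)=2\lambda^{-\gamma}\Sigma$ and $Q=\mathrm{tr}\,\Sigma$. Let $G$ be a centered Gaussian process with covariance $\Gamma$, and put

$$X(\lambda)=S\lambda^\alpha+G(\lambda),\qquad X_N(\lambda)=R(\lambda h_N)/\rho.$$

We show that $X_N$ converges weakly to $X$.

For finite-dimensional convergence, consider a scalar degenerate kernel $v=h_N^{\gamma/2}\sum_la_l'w_{\lambda_lh_N}$, and write $v_{ij}=v(z_i,z_j)$. The second moment $Ev_{12}^2$ converges. If its limit is zero, there is nothing to prove. Otherwise, by de Jong (1987, Proposition 3.2), the standardized sum $\sum_{i<j}v_{ij}$ is asymptotically normal provided that

$$N^{-2}Ev_{12}^4+N^{-1}E[v_{12}^2v_{13}^2]+|E[v_{12}v_{23}v_{34}v_{41}]|\to0.$$

By (6.1), the first two terms are $O(N^{-2}h_N^{-k})$ and $O(1/N)$. Both vanish, since $N^2h_N^k\ge N^2h_N^\gamma\to\infty$. The third term is $\mathrm{tr}\,\mathcal T^4\le\|\mathcal T\|^2Ev_{12}^2$, where $\mathcal T$ is the integral operator with kernel $v$. Passing from $p$ to $w_h$ composes an operator with orthogonal projections and cannot increase its norm. Schur's test with weight $\chi$ and the second bound in (6.1) therefore give $\|\mathcal T\|\le Ch_N^{k/2}\to0$.

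For tightness, (6.1) gives

$$\|hW'(h)\|_2\le CN^{-1}h^{-\gamma/2},\qquad \|h\ell'(h)\|_2\le CN^{-1/2}h^{(k-\gamma)/2},$$

where primes denote derivatives in $h$. Thus $\|W(\lambda h_N)-W(\mu h_N)\|_2\le C\rho|\lambda-\mu|$ on compact subsets of $(0,\infty)$. Kolmogorov's criterion applies, and $G$ has a continuous version.

Every $C^1$ function $\phi$ on $[g,2g]$ satisfies $\sup|\phi|^2\le g^{-1}\int|\phi|^2+2\int|\phi||\phi'|$. For $g\le h_0$, it follows that

$$E\sup_{[g,2g]}|W|^2\le CN^{-2}g^{-\gamma},\qquad E\sup_{[g,2g]}|\ell|^2\le\frac CN\left(g^{2\beta}+g^{\beta+(k-\gamma)/2}\right).\tag{6.3}$$

Both exponents in the second bound exceed $\alpha-\gamma/2$, and $h_N^{\alpha-\gamma/2}/N=\rho^2$. So $\ell(\lambda h_N)/\rho\to0$ in probability, uniformly on compact sets. Finally, $b(\lambda h_N)/\rho\to S\lambda^\alpha$ uniformly on compact sets. This establishes the limit.

**Lemma 6.1.** *Under Assumptions 1–4, $X_N$ converges weakly to $X$ in the uniform norm on each compact interval of $(0,\infty)$.*

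Since $E|X(\lambda)|^2=|S|^2\lambda^{2\alpha}+2Q\lambda^{-\gamma}$, the two constants to be compared are

$$c^+=\inf_{\lambda>0}E|X(\lambda)|^2,\qquad c^*=E\inf_{\lambda>0}|X(\lambda)|^2.$$

### 6.2. Upper and Lower Bounds

For the upper bound, fix $M$, freeze the first stage and condition on $U$. The set $\mathcal H/h_N$ converges to the interval $I_M=[\lambda_+/M,\lambda_+M]$, because the mesh tends to zero. By Lemma 6.1, $\min_{\mathcal H}|R|^2/\rho^2$ converges in distribution to $\inf_{I_M}|X|^2$.

This minimum is bounded by $|R(h^\circ)|^2/\rho^2$. The latter converges in distribution to $|X(\lambda_+)|^2$, and its mean converges to $c^+=E|X(\lambda_+)|^2$, so it is uniformly integrable. Since $h^\circ$ takes at most two values, we may average over $U$. Lemma 4.1 then gives

$$\rho^{-2}E\min_{\mathcal H}|R|^2\to c_M:=E\inf_{I_M}|X|^2.$$

By dominated convergence, $c_M\downarrow c^*$ as $M\to\infty$. Proposition 5.2 yields

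$$\limsup_N\mathcal E(\hat h_M)/\rho^2\le c_M+CM^{-\gamma/2}.\tag{6.4}$$

Suppose in addition that, for some $\nu>0$,

$$b(h)=h^\alpha\left(S+O(|\log h|^{-\nu})\right).\tag{6.5}$$

Take $M=\log\log N$. Then $\varepsilon_N\to0$, and $\mathcal H$ eventually contains the candidate set for every fixed $M$. So the upper limit in (6.4) is at most $c^*$.

For the lower bound, we first dispose of large bandwidths. If $h_N\le g\le h_0$, then (6.3) and Markov's inequality give

$$P\Big(\sup_{[g,2g]}|\ell+W|>|S|g^\alpha/4\Big)\le C(g/h_N)^{-\alpha-\gamma/2}.$$

Sum this over $g=2^j\Lambda h_N$, $j\ge0$, for a fixed $\Lambda\ge1$. Outside an event of probability $C\Lambda^{-\alpha-\gamma/2}$, we get $|R(h)|\ge|S|\Lambda^\alpha\rho/4$ for all $h\in[\Lambda h_N,h_0]$.

Now let $\check h\le h_0$ be any random bandwidth with $h_N/\check h=O_p(1)$. Given $\theta,\epsilon>0$, choose $\Lambda$ so large that three conditions hold: the exceptional event above has probability at most $\epsilon$; $P(\check h<h_N/\Lambda)\le\epsilon$ for large $N$; and $(|S|\Lambda^\alpha/4)^2\ge\theta$. Then

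$$\rho^{-2}E|R(\check h)|^2\ge E\min\Big(\theta,\inf_{[1/\Lambda,\Lambda]}|X_N|^2\Big)-2\epsilon\theta.$$

By Lemma 6.1, the lower limit of the right side is at least $E\min(\theta,\inf_{\lambda>0}|X|^2)-2\epsilon\theta$. Letting $\epsilon\to0$ and then $\theta\to\infty$ gives

$$\liminf_N\rho^{-2}E|R(\check h)|^2\ge c^*.\tag{6.6}$$

If $2\alpha<\gamma$, then $\|L\|_2=o(\rho)$, and the triangle inequality transfers (6.6) to $\mathcal E(\check h)$. For contrast rules, Proposition 5.2 does so for every $\alpha$ and $\gamma$.

### 6.3. The Size of the Constant

We first show that $c^*<c^+$. Fix $\mu>\lambda_+$. The difference $|X(\mu)|^2-|X(\lambda_+)|^2$ is a quadratic polynomial in the centered Gaussian vector $(G(\mu),G(\lambda_+))$. Its quadratic part has mean $2Q(\mu^{-\gamma}-\lambda_+^{-\gamma})<0$, so that part is negative at some point of the support. The support is a linear space, and the whole polynomial is negative at a large multiple of that point. Hence $|X(\mu)|<|X(\lambda_+)|$ with positive probability, and $c^*<c^+$.

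Next put $Z(t)=e^{\gamma t/2}G(e^t)$. By (6.2),

$$E[Z(t)Z(s)']=2e^{k(t-s)/2}\int H(u)\,\Omega\,H(e^{t-s}u)'\,du.$$

So $Z$ is stationary, as is familiar for kernel estimators indexed by $\log h$ (Armstrong and Kolesár, 2018). Its covariance tends to zero as $t-s\to-\infty$, because $H$ is bounded and integrable. We have

$$X(e^t)=e^{-\gamma t/2}\tilde Z(t),\qquad \tilde Z(t)=Z(t)+Se^{(\alpha+\gamma/2)t}.$$

Let $d=1$. A stationary Gaussian sequence whose covariance tends to zero is ergodic, so the sequence $Z(-j)$ is almost surely unbounded above and below. Thus $X(\lambda)$ is unbounded above and below as $\lambda\to0$. By continuity it has a zero, and $c^*=0$.

Now let $\Sigma$ have rank at least two. Then $P(|\tilde Z(t)|\le2\epsilon)\le C\epsilon^2$ for all $t$. The increment bound of Section 6.1 and stationarity give $\|Z(t)-Z(s)\|_2\le C|t-s|$. By Kolmogorov's theorem, the Hölder seminorm of order $3/4$ of $\tilde Z$ on $[j,j+1]$ has a second moment that is bounded over $j\le j_0$, for any fixed $j_0$.

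For $\epsilon\le1$, this seminorm exceeds $\epsilon^{-1/5}$ with probability at most $C\epsilon^{2/5}$. When it does not, $\min_{[j,j+1]}|\tilde Z|\le\epsilon$ forces $|\tilde Z|\le2\epsilon$ at some point of a grid with spacing $\epsilon^{8/5}$. A union bound over the grid gives

$$P\Big(\min_{[j,j+1]}|\tilde Z|\le\epsilon\Big)\le C\epsilon^{2/5}.$$

So $X$ almost surely has no zero. Taking $\epsilon=e^{\gamma(j+1)/2}$ for $j<0$, the Borel–Cantelli lemma shows that $|X(\lambda)|>1$ for all sufficiently small $\lambda$. Also $\sup_{[j,j+1]}|Z|=o(j)$ almost surely as $j\to\infty$, so $|X(\lambda)|\to\infty$ as $\lambda\to\infty$. Hence $\inf|X|>0$ almost surely, and $c^*>0$.

Sections 6.2 and 6.3 together prove our main result.

**Proposition 6.2.** *Let Assumptions 1–4 hold with $\alpha\le\bar\alpha$.*

*(a) For each $\epsilon>0$ and every sufficiently large fixed $M$,*
$$\limsup_N\mathcal E(\hat h_M)/\rho^2\le c^*+\epsilon.$$
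*Under (6.5), the choice $M=\log\log N$ gives this bound with $\epsilon=0$.*

*(b) Every random bandwidth $\check h\le h_0$ with $h_N/\check h=O_p(1)$ satisfies $\liminf_NE|R(\check h)|^2/\rho^2\ge c^*$. The same bound holds for $\mathcal E(\check h)/\rho^2$ if, in addition, $2\alpha<\gamma$ or $\check h$ is a contrast rule.*

*(c) We always have $c^*<c^+$. If $\Sigma$ has rank at least two, then $c^*>0$. If $d=1$, then $c^*=0$; in that case (6.5) and $M=\log\log N$ give*
$$\mathcal E(\hat h_M)=o\left(N^{-4\alpha/(2\alpha+\gamma)}\right).$$

### 6.4. Interpretation and Examples

Consider the normal designs of Powell and Stoker, in which $f$ and $K$ are standard normal densities. In Example 2.1, $\delta(h)=\delta_0(1+h^2/2)^{-k/2}$. In Example 2.2, with a linear regression that has a nonzero slope and independent normal errors, $\delta(h)=\delta_0(1+h^2/2)^{-k/2-1}$. Assumptions 1–4 and (6.5) hold in both cases, with $\alpha=\beta=2$.

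For the average density, the best nonrandom bandwidth has excess risk of exact order $N^{-8/(k+4)}$. The matching bandwidth with $M=\log\log N$ has excess risk $o(N^{-8/(k+4)})$. For the vector of average derivatives with $k\ge2$, the matrix $\Sigma$ has full rank, so $0<c^*<c^+$. When $k\ge3$ we have $2\alpha<\gamma$, and the gain is in the leading term of the mean squared error.

For a nonsmooth design, take Example 2.1 with a normal $K$. Let $f$ be Lipschitz and positive on the closed unit cube, and zero outside it. Then

$$b(h)=-\frac12\int K(u)\int[f(x+hu)-f(x)]^2dx\,du.$$

The boundary layer makes this asymptotic to a nonzero multiple of $h$, and makes $\|r_h-r_0\|_2$ of exact order $h^{1/2}$. So $\alpha=1$ and $\beta=1/2$. The pointwise bias expansion assumed by Powell and Stoker fails, and the order of the kernel gives the wrong $\alpha$. Assumptions 1–4 nevertheless hold for $k\ge2$.

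Lemma 6.1 has two further consequences. First, any bandwidth with $\check h/h^{++}\to1$ in probability satisfies $\hat\delta(\check h)-\hat\delta(h^{++})=o_p(\rho)$, by asymptotic equicontinuity. Under Assumptions 1–4 and the conditions of their Proposition 4.2, this covers the original plug-in rule of Powell and Stoker.

Second, let $d=1$ and $2\alpha\le\gamma$. By Proposition 3.1, every nonrandom $h\le h_0$ then has excess risk of order at least $1/N$. Suppose some estimator satisfies $\delta^\dagger=\delta_0+L+o_p(N^{-1/2})$, as a higher-order kernel estimator does under enough smoothness. Then $(\delta^\dagger-\delta_0-L)/\rho=o_p(1)$. By Lemma 6.1 and Section 6.3, $X_N$ takes values above $1$ and below $-1$ with probability tending to one. So the equation $\hat\delta(h)=\delta^\dagger$ has a root with probability tending to one. At the largest root in $(0,1]$, the original estimator has the same limiting distribution as $\delta^\dagger$, even with a positive kernel in high dimension.

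## 7. Conclusion

The risk of the optimal nonrandom bandwidth can be attained from the data, without sample splitting and without knowing the bias exponent. For kernel estimators it can also be improved. A vector parameter with $\Sigma$ of rank at least two gains in the constant, and a scalar parameter gains in order under (6.5). Averaging the estimates over $U$ and $\zeta$ removes the randomization and, by Jensen's inequality, cannot increase the risk. The result is then a weighted average over bandwidths.

The results have limits. They hold at a fixed distribution with a power-law bias, so they do not conflict with the logarithmic cost of uniform adaptation found by Efromovich and Low (1996). The gain from matching comes from the information in $\tilde\delta$, and we claim no optimality among estimators outside the form (2.1). The lower bound excludes unbounded undersmoothing. When $2\alpha\ge\gamma$, it also leaves open that a rule other than a contrast rule could lower the risk at a particular distribution by offsetting part of $L$. Finally, we have not determined the exact order of the best excess risk for a scalar parameter, or the sample sizes at which the gains become visible.
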